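\documentclass[preprint,3p]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\SiR}{\texttt{SiR-Morse}}

\begin{document}

\begin{frontmatter}

\title{Monotonic Consistency: A Short Proof of the Possibility Theorem for Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
No clustering algorithm is at once Scale-Invariant, Rich and Consistent in the sense of Kleinberg. Strazzeri and S\'anchez-Garc\'ia showed that the conflict disappears when Consistency is weakened to Monotonic Consistency: their algorithm \SiR{} has all three resulting properties. We give a short proof of this theorem. A monotonic transformation is squeezed between two distances with the same Morse flow, and two lines of inequalities then replace both the case analysis and the structure theory of the flow in the original argument. The argument works on any graph, and on a set it shows that the algorithm needs no vertex labelling. We also determine the connected graphs on which the axioms are compatible when Richness is required for all connected partitions.
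\end{abstract}

\end{frontmatter}

\section*{Introduction}

A clustering algorithm turns the pairwise dissimilarities of a finite set of objects into a partition of that set. Since there is no agreed notion of a correct partition, one may instead list properties that such an algorithm ought to have. Kleinberg \cite{Kle} proposed three of them, Scale Invariance, Richness and Consistency, and found that they contradict each other.

Consistency asks that the output survive any shrinking of distances within clusters and any stretching of distances between them. Strazzeri and S\'anchez-Garc\'ia \cite{SS} ask this only when the stretching is done by a single expansive function $\eta$ and the shrinking by its inverse, and call the weaker axiom \emph{Monotonic Consistency}. Their main theorem says that, on a set with at least three points, the algorithm \SiR{} is Scale-Invariant, Rich and Monotonic Consistent \cite[Theorems 14 and 15, Corollary 16]{SS}.

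The work lies in the third property. The proof in \cite{SS} shows, one vertex at a time, that the flow defining the algorithm does not change. It runs through six subcases. Four of them concern the critical vertices, where ties are treated separately, and where one needs to know, from a structure theorem for the flow \cite[Theorem 11]{SS}, that a critical vertex is the largest in its cluster.

In this article, we avoid critical vertices altogether. The clusters are the connected components of a graph, so it is enough that no edge of this graph is lost and that no edge appears between two clusters. Now the transformed distance $d'$ satisfies
\[
  \eta^{-1}\circ d \;\le\; d' \;\le\; \eta\circ d,
\]
and the two outer distances define the same graph as $d$. The lower bound is attained within clusters, which prevents the loss of an edge. The upper bound is attained between clusters, which prevents the appearance of one.

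\textit{Related work.} The only earlier proof of the theorem that we know is the one in \cite{SS}, and we take from it the algorithm, the elementary properties of $\eta$, and the distance used for Richness. The first of our two inequalities merges its two non-critical subcases, while the second replaces the rest of its argument. Comparing partitions rather than flows is a device used in \cite[Lemma 12 and Appendix]{SS} for two other algorithms. Invariance under increasing changes of scale is classical \cite{Joh}, and appears as Order-Consistency in \cite{ZB}. Two observations of K{\l}opotek and K{\l}opotek \cite{KK17,KK22} are adapted in Section \ref{sec:graphs}, where we credit them individually. For other ways around Kleinberg's theorem, see \cite{CKM}, which restricts Consistency using the number of clusters, and \cite{KDGT}, which replaces partitions by hierarchies.

\textit{Overview of results.} Section \ref{sec:axioms} states the axioms and proves the two-sided bound (Lemma \ref{lem:bound}). Section \ref{sec:morse} defines \SiR{} and proves the main theorem of \cite{SS} (Theorems \ref{thm:rich} and \ref{thm:mc}, Corollary \ref{cor:main}). This proof is self-contained and uses nothing from the rest of the article. Section \ref{sec:graphs} turns to graph clustering. There we recover the impossibility theorem of \cite{SS} (Theorem \ref{thm:imp}) and the properties of \SiR{} on a graph (Theorem \ref{thm:graph}), and then prove a possibility theorem with full Connected-Richness (Theorem \ref{thm:three}).

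\section{Monotonic Consistency}\label{sec:axioms}

We first recall the definitions of \cite{Kle,SS}, and then record the one fact about them that we need.

\subsection{Kleinberg's axioms}

Let $X$ be a finite set. A \emph{distance} on $X$ is a symmetric function $d\colon X\times X\to[0,\infty)$ that vanishes exactly on the diagonal; the triangle inequality is not required. A \emph{clustering algorithm} is a map $F$ from distances on $X$ to partitions of $X$. The blocks of a partition $\cP$ are its \emph{clusters}, and $v\sim_\cP w$ means that $v$ and $w$ share a cluster. The axioms are the following.
\begin{itemize}
\item \textbf{Scale Invariance}: $F(\alpha d)=F(d)$ for all $d$ and all $\alpha>0$.
\item \textbf{Richness}: every partition of $X$ is a value of $F$.
\item \textbf{Consistency}: $F(d')=F(d)$ whenever $d'\le d$ within the clusters of $F(d)$ and $d'\ge d$ between them.
\end{itemize}

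\subsection{Monotonic transformations}

By an \emph{expansive map} we mean a continuous function $\eta\colon[0,\infty)\to[0,\infty)$ with $\eta(0)=0$ and $|\eta(x)-\eta(y)|\ge|x-y|$ for all $x,y$. Taking $y=0$ gives $\eta(x)\ge x$. Being continuous and injective, $\eta$ is strictly monotone, and so it is an increasing bijection of $[0,\infty)$.

\begin{definition}[\cite{SS}]\label{def:mc}
The \emph{$\cP$-monotonic transformation} of a distance $d$ by an expansive map $\eta$ is the distance
\[
d'(v,w)=
\begin{cases}
\eta^{-1}(d(v,w)) & \text{if } v\sim_\cP w,\\
\eta(d(v,w)) & \text{if } v\not\sim_\cP w.
\end{cases}
\]
\emph{Monotonic Consistency} requires $F(d')=F(d)$ for all $d$ and $\eta$, where $d'$ is formed with $\cP=F(d)$.
\end{definition}

\begin{lemma}\label{lem:bound}
In the notation of Definition \ref{def:mc}, we have $\eta^{-1}\circ d\le d'\le \eta\circ d$.
\end{lemma}

\begin{proof}
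Since $\eta(x)\ge x$ for all $x$, we have $\eta^{-1}(x)\le x\le\eta(x)$. On each pair of points, $d'$ equals one of the two bounds.
\end{proof}

\section{Morse Clustering}\label{sec:morse}

Throughout this section $X=\{1,\dots,n\}$ with $n\ge3$. The assumption on $n$ is also made in \cite{SS}. It is needed because all distances on two points are proportional, so that Scale Invariance rules out Richness.

\subsection{The algorithm}

\begin{definition}\label{def:arrow}
A distance $d$ has an \emph{arrow} $v\to w$ if $v<w$ and
\begin{equation}\label{eq:arrow}
  d(v,w)<d(v,s)\quad\text{for all } s\in X\setminus\{v,w\}.
\end{equation}
We write $M(d)$ for the partition of $X$ into the connected components of the graph formed by the arrows, with directions ignored.
\end{definition}

The map $M$ is \SiR{} by definition. Indeed, in \cite{SS} the edges at $v$ are ranked with shorter edges higher, so \eqref{eq:arrow} says that $(v,w)$ is the unique maximal edge at $v$, and $v<w$ says that it is ascending. The arrows are thus the edges of the Morse flow, whose components form the output of \cite[Algorithm 2]{SS}.

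\subsection{The possibility theorem}

\begin{theorem}\label{thm:rich}
The algorithm $M$ has Scale Invariance and Richness.
\end{theorem}

\begin{proof}
(\textbf{Scale Invariance}) Multiplying $d$ by $\alpha>0$ does not affect \eqref{eq:arrow}.

\smallskip
(\textbf{Richness}) Given $\cP$, put the largest point of each cluster at distance $1$ from the other points of that cluster, and put all remaining pairs of distinct points at distance $2$. In each cluster, every other point has an arrow to the largest one. No arrow has length $2$, by \eqref{eq:arrow} and $n\ge3$, so none joins two clusters. Hence $M$ returns $\cP$.
\end{proof}

We come to the central statement.

\begin{theorem}\label{thm:mc}
If $\cP=M(d)$ and $d'$ is the $\cP$-monotonic transformation of $d$ by an expansive map $\eta$, then $M(d')=\cP$.
\end{theorem}

\begin{proof}
In both displays below, $s$ ranges over $X\setminus\{v,w\}$ and the last inequality is Lemma \ref{lem:bound}.

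If $v\to w$ is an arrow of $d$, then $v\sim_\cP w$, so
\begin{equation}\label{eq:keep}
  d'(v,w)=\eta^{-1}(d(v,w))<\eta^{-1}(d(v,s))\le d'(v,s).
\end{equation}
Thus it is also an arrow of $d'$, and every cluster of $\cP$ stays connected.

If $v\to w$ were an arrow of $d'$ with $v\not\sim_\cP w$, then
\begin{equation}\label{eq:nonew}
  \eta(d(v,w))=d'(v,w)<d'(v,s)\le\eta(d(v,s)).
\end{equation}
As $\eta$ is increasing, it would be an arrow of $d$, contradicting $v\not\sim_\cP w$. So no two clusters are joined.
\end{proof}

\begin{corollary}\label{cor:main}
On every finite set with at least three points, a single clustering algorithm, namely \SiR, satisfies Scale Invariance, Richness and Monotonic Consistency.
\end{corollary}

This completes the proof of the main theorem. We add two by-products.

\begin{remark}
The proof in \cite{SS} also yields that $d$ and $d'$ have exactly the same arrows. This follows from the above by counting. At most one arrow leaves each point, whereas two would leave the smallest point of a cycle, so the arrows form a forest. Hence $d$ and $d'$ both have $n-|\cP|$ arrows, and the inclusion given by \eqref{eq:keep} is an equality.
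\end{remark}

\begin{remark}\label{rmk:free}
The proofs of Theorems \ref{thm:rich} and \ref{thm:mc} hold word for word if, in Definition \ref{def:arrow}, we replace $v<w$ by $v\ne w$. The resulting algorithm joins each point to its nearest neighbour whenever that neighbour is unique; in the absence of ties, this is the first step of the method of \cite{SSS}. It satisfies the three axioms and does not depend on a labelling. It differs from $M$, since for $n=3$ and $d(1,2)<d(1,3)<d(2,3)$ it returns one cluster, while $M$ returns two. This answers the question in \cite[Section 4]{SS} of whether other algorithms satisfy the axioms.
\end{remark}

\section{The Axioms for Graph Clustering}\label{sec:graphs}

Following \cite{SS}, we now fix a finite, simple, connected graph $G=(V,E)$. A \emph{distance on $G$} assigns a positive length to each edge (and, by convention, $0$ to all other pairs), and a \emph{clustering algorithm on $G$} maps such distances to partitions of $V$. Scale Invariance, Consistency and Monotonic Consistency read as before. A partition is \emph{connected} if each cluster induces a connected subgraph, and Richness takes the following form.
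\begin{itemize}
\item \textbf{Connected-Richness}: every connected partition of $V$ is a value of $F$.
\end{itemize}
The setting of the previous sections is that of a complete graph.

\subsection{The impossibility theorem}

The next result is \cite[Theorem 20]{SS}, stated there for at least three vertices. It suffices to compare the two extreme partitions. For sets, this is a special case of Kleinberg's antichain theorem \cite[Theorem 3.1]{Kle}, and is singled out in \cite[Section 2.1]{KK17}.

\begin{theorem}\label{thm:imp}
If $|V|\ge2$, no clustering algorithm on $G$ has Scale Invariance, Connected-Richness and Consistency.
\end{theorem}

\begin{proof}
Suppose that $F$ has all three. Choose $d$ with $F(d)=\{V\}$, and $d'$ with $F(d')$ the partition into singletons. For small $\alpha>0$ we have $\alpha d'\le d$, so $F(d')=F(\alpha d')=F(d)$, a contradiction.
\end{proof}

\subsection{Morse Clustering on a graph}

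Let $V=\{1,\dots,n\}$ with $n\ge3$. The algorithm \SiR{} on $G$ is given by Definition \ref{def:arrow}, with $w$ and $s$ restricted to neighbours of $v$. As in \cite{SS}, a partition is \emph{compatible} with the labelling if each cluster has a rooted spanning tree in $G$ in which every non-root vertex $v$ is smaller than its parent $p(v)$. A \emph{leaf} will always mean a vertex of degree one in $G$.

\begin{theorem}\label{thm:graph}
On the graph $G$, the algorithm \SiR{}
\begin{itemize}
\item[(i)] has Scale Invariance and Monotonic Consistency;
\item[(ii)] attains every compatible partition in which no leaf smaller than its neighbour is a cluster by itself;
\item[(iii)] attains any given connected partition after a suitable relabelling of $V$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The arguments of Section \ref{sec:morse} apply with $s$ ranging over the neighbours of $v$ other than $w$.

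(ii) We vary the spanning tree construction of \cite{SS} slightly. Give each tree edge $\{v,p(v)\}$ length $n-v$, and every other edge length $n$. Since the children of $v$ are smaller than $v$, we have $v\to p(v)$ for every non-root $v$, so the arrows connect each cluster. An arrow $v\to w$ between clusters would have the maximal length $n$, so $v$ could have no other neighbour. Then $v$ would be a leaf, smaller than its neighbour and alone in its cluster, which is excluded.

(iii) Choose a rooted spanning tree of each cluster. Number the vertices in order of non-increasing depth, ending with the leaves that are clusters by themselves. The partition is now compatible. No two leaves are adjacent, as $G$ is connected and $n\ge3$, so (ii) applies.
\end{proof}

\begin{remark}
The Morse-Richness axiom of \cite{SS} asks that every compatible partition be attained for some distance and some vertex preorder. Compatible partitions are connected, so (i) and (iii) give \cite[Theorem 22(i)]{SS}. If the labelling is held fixed, the exception in (ii) cannot be removed, because a leaf smaller than its neighbour has an arrow to it under every distance. The other parts of that theorem concern two different algorithms, which we do not consider here.
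\end{remark}

\subsection{A possibility theorem for Connected-Richness}

In Theorem \ref{thm:graph}(iii), the labelling, and hence the algorithm, depends on the partition. We finish with a single algorithm that attains all connected partitions. It reads the partition off a two-valued distance, as does an example in \cite[Section 3]{KK22}. The additional idea is to return $\{V\}$ in all other cases, since a $\{V\}$-monotonic transformation is just an increasing change of scale. The algorithm is artificial, but on a complete graph it gives a second, independent proof that the three axioms are compatible.

\begin{theorem}\label{thm:three}
If $G$ has at least three edges, some clustering algorithm on $G$ has Scale Invariance, Connected-Richness and Monotonic Consistency.
\end{theorem}

\begin{proof}
Say that $d$ \emph{displays} a connected partition $\cP\ne\{V\}$ if, for some $0<a<b$, the edges within clusters have length $a$ and those between clusters have length $b$. There is an edge of the second kind, so $\cP$ consists of the components left after deleting the longest edges, and is determined by $d$. Let $F(d)$ be the partition displayed by $d$ if there is one, and $\{V\}$ otherwise.

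Every connected $\cP\neq\{V\}$ is displayed by some distance, and a distance with three different edge lengths displays nothing. This gives Connected-Richness. Next, $F(g\circ d)=F(d)$ for every increasing bijection $g$ of $[0,\infty)$. This gives Scale Invariance, and also Monotonic Consistency when $F(d)=\{V\}$, since then $d'=\eta^{-1}\circ d$. Finally, if $d$ displays $\cP$ with lengths $a<b$, then $d'$ displays $\cP$ with lengths $\eta^{-1}(a)<\eta(b)$.
\end{proof}

The conclusion fails for the connected graphs with one or two edges (\ref{app:small}).

\section{Conclusions}

The possibility theorem of Strazzeri and S\'anchez-Garc\'ia comes down to the inequalities \eqref{eq:keep} and \eqref{eq:nonew}, together with their example for Richness. Critical vertices, the stabilisation of the flow and its decomposition into rooted trees play no part in the proof, and the labelling can be removed from the algorithm on a set (Remark \ref{rmk:free}). The two inequalities do not even use that the rates of contraction and expansion are inverse to each other: they hold with $\eta^{-1}$ and $\eta$ replaced by any strictly increasing functions $f\le g$ on $[0,\infty)$ that vanish at $0$. In graph clustering, the axioms are compatible, with full Connected-Richness, on every connected graph except the paths on two and three vertices.

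\appendix

\section{The two exceptional graphs}\label{app:small}

We show that the hypothesis of Theorem \ref{thm:three} is sharp, leaving aside the trivial graph with one vertex.

\begin{theorem}
If $G$ is connected and has one or two edges, no clustering algorithm on $G$ has Scale Invariance, Connected-Richness and Monotonic Consistency.
\end{theorem}

\begin{proof}
Suppose that $F$ has all three. If $G$ has one edge, Scale Invariance makes $F$ constant, although there are two connected partitions.

Otherwise $G$ is a path with edges $e_1,e_2$, and $F(d)$ depends only on the ratio $r=d(e_1)/d(e_2)$. Let $\cP_i$ be the partition whose clusters are $e_i$ and the remaining vertex. The $\cP_1$-monotonic transformation by $\eta(t)=\lambda t$, $\lambda\ge1$, divides $r$ by $\lambda^2$. Since $F$ attains $\cP_1$, it therefore returns $\cP_1$ for all sufficiently small $r$. Likewise, it returns $\cP_2$ for all sufficiently large $r$.

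Now let $F(d)$ be either $\{V\}$ or the partition into singletons, and suppose that $r\ne1$. By symmetry, assume $x=d(e_1)<d(e_2)=y$. Let $g$ be the continuous function with $g(0)=0$, slope $1$ on $[0,x]$, and slope $\lambda\ge1$ on $[x,\infty)$. Then $g$ is expansive, and $g/\lambda$ is the inverse of an expansive map. So $g\circ d$ (for the singletons) or $(g/\lambda)\circ d$ (for $\{V\}$) is an $F(d)$-monotonic transformation of $d$. Its ratio $x/(x+\lambda(y-x))$ tends to $0$ as $\lambda\to\infty$, which gives the contradiction $F(d)=\cP_1$. Hence both of these partitions can only be attained at $r=1$, where $F$ has a single value. This contradicts Connected-Richness.
\end{proof}

\end{document}
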